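# EXACT CONDITIONS FOR THE TRANSFER OF MINIMAX ESTIMATORS BETWEEN LOCATION FAMILIES

Claude

*Autonomous unpublished manuscript*

Let $X=\theta+Z$ be observed in $R^p$, $p\ge 3$, and let the loss be quadratic. Let $f_0$ and $f$ be error densities with mean zero, $f_0$ having finite third moments and $f$ finite second moments. It is shown that every estimator which is minimax under $f_0$ is minimax under $f$ if and only if $zf=\Pi*(zf_0)$ and $f\le \Pi*f_0$ for some finite measure $\Pi$. A similar criterion for domination of $X$ allows the second problem to have any nonnegative loss whose gradient grows at most linearly.

When $f_0$ is $N(0,cI)$, the condition says that $f$ is spherically symmetric and that $F(z)=\int_{|z|}^\infty tf(t)\,dt$ is the convolution of $f_0$ with a finite measure. For spherical $f$ it remains necessary when only admissible estimators are considered. Thus, for every $c$ and every multivariate $t$ density with finite variance, some admissible minimax estimator of the normal mean, proper Bayes if $p\ge5$, is not minimax under the $t$ density. Finally, Berger's hypothesis (spherical symmetry and $F\ge cf$) is necessary as well as sufficient for all bounded smooth solutions of Stein's differential inequality to be minimax under $f$.

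*AMS subject classifications.* Primary 62C20; Secondary 62C15, 62H12, 62B15.

*Key words and phrases.* Minimax estimators, location parameter, quadratic loss, comparison of experiments, spherical symmetry.

**1. Introduction.** James and Stein (1961) and Brown (1966) showed that normality is not needed for the inadmissibility of the usual estimator of a location vector in three or more dimensions. Most minimax estimators, however, are designed for normal errors, and it is natural to ask where else they can be used. Strawderman (1974) and Berger (1975) carried Baranchik-type estimators over to scale mixtures of normals. Berger also treated the elliptical densities for which a certain tail integral is at least a constant multiple of the density. His argument applies to any solution of the differential inequality of Stein (1981); see Theorem 3.2 of Brandwein and Strawderman (2012).

Further conditions for spherical densities were found by Bock (1985), Brandwein and Strawderman (1991), and Maruyama and Takemura (2008). Cellier, Fourdrinier and Robert (1989) obtained distribution-free results when a residual vector is available. Fathi, Goldstein, Reinert and Saumard (2022) used Stein kernels to relax the symmetry. These results give sufficient conditions, for estimators of a special form or estimators satisfying a differential inequality. They do not say for which densities the whole normal theory stays valid, or whether Berger's hypothesis can be weakened.

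This paper settles both questions. Section 3 starts from a reference problem with quadratic loss and any centered density having three moments. It characterizes the location problems, with finite variance and a loss satisfying (2.1) below, in which all minimax estimators of the reference problem are still as good as $X$. No symmetry is assumed. Under a common quadratic loss, it follows that the set of minimax estimators determines the density among those with three moments.

Section 4 takes the reference density to be normal. The densities which keep every minimax estimator are identified, and the answer is the same if one asks only that admissible minimax estimators be kept, for every quadratic loss. A normal scale mixture qualifies if and only if none of its components has smaller variance than the reference density. The $t$ densities therefore never qualify, however small the reference variance is taken.

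Section 5 proves the converse of Berger's theorem, in its differential inequality form. It ends with two results for several observations, a case raised at the close of Berger's paper.

**2. Preliminaries.** Throughout, $p\ge3$. Densities are with respect to Lebesgue measure on $R^p$ and have finite second moments. Measures are nonnegative, and estimators are nonrandomized Borel functions. The letter $C$ denotes a positive constant which may change from line to line. For a positive definite matrix $Q$, put $|a|_Q^2=a^TQa$. Let $w(x)=(1+|x|^2)^{-1}$, and let $\varphi_c$ be the $N(0,cI)$ density.

In the *problem* $(f,\rho)$ one observes $X=\theta+Z$, where $Z$ has density $f$, and the loss is $\rho(\delta-\theta)$. It is assumed that $\rho\ge0$ and
$$|\rho(y)-\rho(z)|\le C|y-z|(1+|y|+|z|).\tag{2.1}$$
Quadratic loss, Euclidean distance and Huber's loss are examples. The risk of $\delta(X)=X+g(X)$, minus that of $X$, is
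$$D(\theta;g)=\int k(z,g(\theta+z))\,dz,\qquad k(z,a)=f(z)[\rho(z+a)-\rho(z)].$$
Call $g$ an *improvement* if $D(\theta;g)\le0$ for all $\theta$. If the loss is quadratic and $EZ=0$, then $X$ is minimax with constant risk (Kiefer (1957)). The improvements then correspond exactly to the minimax estimators.

The *reference problem* has loss $|\delta-\theta|_Q^2$ and a density $f_0$ with mean zero and finite third moments. Its covariance matrix is $\Sigma_0$. A subscript $0$ marks its other quantities, so that
$$k_0(z,a)=f_0(z)(2a^TQz+|a|_Q^2).$$
Say that $(f,\rho)$ *inherits* from the reference problem if every improvement in the reference problem is an improvement in $(f,\rho)$. When both problems have the loss $|\delta-\theta|_Q^2$, say simply that $f$ inherits from $f_0$.

If $f$ is spherically symmetric, write $f(t)$ for its value at radius $t$, and put
$$F(z)=\int_{|z|}^\infty tf(t)\,dt.$$
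Then $F$ is integrable and $zf=-\nabla F$ in the sense of distributions. Condition (iii) of Theorem 3 in Berger (1975) is, up to null sets, that $F\ge cf$ for some $c>0$; his constant is $2c$. Since $Q$ is arbitrary, a linear transformation turns the results below on spherical densities into results on elliptical ones.

One family of improvements will be needed. Estimators of this type go back to James and Stein (1961).

LEMMA 1. *There are $\varepsilon>0$ and $b_0\ge1$ such that, for all $b\ge b_0$, the function $g_b(x)=-\varepsilon Q^{-1}\Sigma_0^{-1}x/(b+|x|^2)$ satisfies*
$$-\frac{C}{b+|\theta|^2}\le D_0(\theta;g_b)\le-\frac{\varepsilon}{b+|\theta|^2}.$$

PROOF. Let $b\ge1$, $h(x)=x/(b+|x|^2)$ and $\tau^2=b+|\theta|^2$. Then
$$|h(\theta+z)-h(\theta)-\nabla h(\theta)z|\le Cb^{-1/2}\tau^{-2}|z|^2 .$$
For $|z|\le\tau/2$ this is Taylor's theorem, since the second derivatives of $h$ are $O(\tau^{-3})$ between $\theta$ and $\theta+z$. For $|z|>\tau/2$ it follows from $|h|\le b^{-1/2}$ and $\|\nabla h(\theta)\|\le3\tau^{-2}$. Hence
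$$E_0[Z^T\Sigma_0^{-1}h(\theta+Z)]=\operatorname{div}h(\theta)+O(b^{-1/2}\tau^{-2}).$$
As $(p-2)\tau^{-2}\le\operatorname{div}h(\theta)\le p\tau^{-2}$, the left side lies between $\frac34\tau^{-2}$ and $(p+1)\tau^{-2}$ once $b$ is large. Also,
$$E_0|h(\theta+Z)|^2\le4\tau^{-2}+b^{-1}P_0(|Z|>\tau/2)\le C\tau^{-2}.$$
Thus $D_0(\theta;g_b)=-2\varepsilon E_0[Z^T\Sigma_0^{-1}h(\theta+Z)]+O(\varepsilon^2\tau^{-2})$, uniformly in $b$. Take $\varepsilon$ small. □

**3. Comparison of two location problems.**

THEOREM 1. *Under the assumptions of Section 2, $(f,\rho)$ inherits from the reference problem if and only if there is a finite measure $\Pi$ such that, for almost every $z$ and all $a\in R^p$,*
$$k(z,a)\le\int k_0(z-y,a)\,\Pi(dy).\tag{3.1}$$
*In that case every improvement $g$ of the reference problem satisfies*
$$D(\theta;g)\le\int D_0(\theta+y;g)\,\Pi(dy).\tag{3.2}$$
*If $\rho(d)=|d|_Q^2$, then (3.1) is equivalent to*
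$$zf=\Pi*(zf_0)\quad\text{and}\quad f\le\Pi*f_0\quad\text{a.e.},\tag{3.3}$$
*a condition which does not involve $Q$.*

COMMENT. The measure $\Pi$ is a Lagrange multiplier, as in the classical complete class theorems. The obstacle to finding it is that inheritance concerns the *maximum* of the risk over the convex set of improvements. Lemma 2 makes this problem linear by switching rapidly between estimators. The device is in the spirit of the elimination of randomization by Dvoretzky, Wald and Wolfowitz (1951).

Let $\mathcal S$ be the set of finite lists $s$ of pairs $(\psi_i,\gamma_i)$, each of one of the following two kinds:

(a) $\psi_i\ge0$ is continuous with compact support, and $\gamma_i$ is a constant vector;

(b) $\psi_i$ is a nonnegative constant, and $\gamma_i=g_b$ for some $b\ge b_0$.

Define
$$A_0s(\theta)=\sum_i\int\psi_i(\theta+z)\,k_0(z,\gamma_i(\theta+z))\,dz,\qquad As=\sum_i\int\psi_i(z)\,k(z,\gamma_i(z))\,dz .$$
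Because $f_0$ has third moments, for each fixed $R$,
$$\int_{|\theta+z|\le R}(1+|z|)f_0(z)\,dz=o(w(\theta))\qquad(|\theta|\to\infty).\tag{3.4}$$
So pairs of kind (a) contribute $o(w)$ to $A_0s$. Pairs of kind (b) contribute $O(w)$, by Lemma 1. In all cases $A_0s$ is continuous.

LEMMA 2. *Suppose $(f,\rho)$ inherits from the reference problem. If $s\in\mathcal S$ and $A_0s(\theta)\le0$ for all $\theta$, then $As\le0$.*

PROOF. One can append the pair $(\eta,g_{b_0})$ to $s$ and let $\eta\to0$ at the end. One can also multiply all the $\psi_i$ by a positive constant. So assume that $\sum\psi_i\le1$ and that $A_0s\le-\eta' w$ for some $\eta'>0$.

Choose $R$ so that the ball $|x|\le R$ contains the supports of the $\psi_i$ of kind (a). Let $\chi_i^N(x)$ be the indicator that the fractional part of $Nx_1$ lies in $[\sum_{j<i}\psi_j(x),\sum_{j\le i}\psi_j(x))$. The $\psi_j$ are continuous, so $\chi_i^N\to\psi_i$ in the weak\* topology of $L^\infty$ of the ball as $N\to\infty$. Define
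$$g^N(x)=\sum_i\chi_i^N(x)\gamma_i(x)\quad(|x|\le R),\qquad g^N(x)=\sum_i\psi_i(x)\gamma_i(x)\quad(|x|>R).$$
At each point at most one $\chi_i^N$ is nonzero. Moreover $k_0(z,\cdot)$ is convex and vanishes at $0$. Therefore $D_0(\theta;g^N)\le A_0s(\theta)+e_N(\theta)$, where
$$e_N(\theta)=\sum_i\int_{|x|\le R}(\chi_i^N(x)-\psi_i(x))\,k_0(x-\theta,\gamma_i(x))\,dx .$$
By (3.4), $e_N=o(w)$ at infinity, uniformly in $N$. The map $\theta\mapsto k_0(\cdot-\theta,\gamma_i(\cdot))$ is continuous into $L^1$, so $e_N\to0$ uniformly on compact sets. Hence $e_N\le\eta'w$ everywhere for large $N$, and $g^N$ is then an improvement in the reference problem.

By inheritance, $D(0;g^N)\le0$. Letting $N\to\infty$ gives
$$\sum_i\int_{|z|\le R}\psi_i(z)k(z,\gamma_i(z))\,dz+\int_{|z|>R}k\Big(z,\sum_i\psi_i(z)\gamma_i(z)\Big)dz\le0 .$$
By (2.1), $|k(z,a)|\le C(1+|z|)f(z)$ for bounded $a$. Now let $R\to\infty$. □

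PROOF OF THEOREM 1. Assume (3.1), and let $g$ be an improvement in the reference problem. The triangle inequality gives $E_0|g(\theta+Z)|_Q^2\le4E_0|Z|_Q^2$. So $\int|k_0(z,g(\theta+z))|\,dz$ is bounded in $\theta$. Put $a=g(\theta+z)$ in (3.1) and integrate over $z$. Since $\Pi$ is finite, Fubini's theorem yields (3.2), and inheritance follows.

Conversely, assume inheritance. Let $\mathcal E$ be the space of continuous functions $u$ on $R^p$ for which $u/w$ is bounded. On $\mathcal E$ define
$$q(u)=\inf\{-As:\ s\in\mathcal S,\ -A_0s\ge u\}.$$
By Lemma 1 the set is not empty. Lists can be concatenated and rescaled, so $q$ is subadditive and positively homogeneous. By Lemma 2, $q(0)=0$, and concatenation with a list admissible for $-u$ shows that $q(u)>-\infty$.

The Hahn–Banach theorem provides a linear functional $\Lambda\le q$ on $\mathcal E$. If $u\le0$, the empty list shows that $q(u)\le0$. Thus $\Lambda$ is positive. Taking $u=-A_0s$ gives
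$$As\le\Lambda(A_0s)\qquad(s\in\mathcal S).\tag{3.5}$$
On functions of compact support, $\Lambda$ is integration against a Radon measure $\Pi$. By positivity, $\int u\,d\Pi\le\Lambda u$ for all $u\ge0$ in $\mathcal E$. If $u=o(w)$, then $u$ differs from a continuous function of compact support by at most an arbitrarily small multiple of $w$. In that case, therefore, $\Lambda u=\int u\,d\Pi$.

To see that $\Pi$ is finite, apply (3.5) to the single pair $(1,g_b)$. By Lemma 1 and (2.1),
$$\varepsilon\int\frac{\Pi(d\theta)}{b+|\theta|^2}\le\Lambda(-D_0(\cdot\,;g_b))\le-D(0;g_b)\le\frac Cb\,E[|Z|(1+|Z|)].$$
Multiply by $b$ and let $b\to\infty$.

Next apply (3.5) to a single pair $(\psi,a)$ of kind (a). Here $A_0s=o(w)$, so
$$\int\psi(z)k(z,a)\,dz\le\int\psi(z)\int k_0(z-y,a)\,\Pi(dy)\,dz .$$
This proves (3.1) almost everywhere for each $a$. Both sides of (3.1) are continuous in $a$, so one null set serves for all $a$.

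Finally, when $\rho(d)=|d|_Q^2$, (3.1) reads
$$2a^TQ[zf-\Pi*(zf_0)]+|a|_Q^2[f-\Pi*f_0]\le0 .$$
This holds for all $a$ exactly when (3.3) does. □

In the next two corollaries both problems have the same quadratic loss. A hat denotes the Fourier transform, $\hat f(\xi)=\int e^{i\xi^Tz}f(z)\,dz$. The equation in (3.3) becomes
$$\nabla\hat f=\hat\Pi\,\nabla\hat f_0 .\tag{3.6}$$

COROLLARY 1. *If $f$ inherits from $f_0$, then $f$ has mean zero and covariance matrix $\lambda\Sigma_0$ with $\lambda\ge1$, and $\lambda=1$ only if $f=f_0$. In particular, two densities with mean zero and finite third moments are equal if they have the same minimax estimators.*

PROOF. Expanding (3.6) at the origin gives mean zero and covariance $\lambda\Sigma_0$, with $\lambda=\Pi(R^p)$. Integrating the inequality in (3.3) gives $\lambda\ge1$. If $\lambda=1$, then $f=\Pi*f_0$. Since $f$ and $f_0$ have the same mean and covariance, $\Pi$ is the unit mass at $0$. For the last assertion, apply the first in both directions. □

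COROLLARY 2. *If a normal density inherits from $f_0$, then $f_0$ is normal.*

PROOF. Condition (3.3) is preserved by linear transformations, so take $f=\varphi_1$. By (3.6), $\nabla\hat f_0(\xi)$ is a multiple of $\xi$ for $\xi\ne0$. Hence $f_0$ is spherically symmetric, and (3.3) gives $\nabla(\Pi*F_0)=\nabla\varphi_1$. Both functions are integrable, so $\Pi*F_0=\varphi_1$. By Cramér's theorem, the convolution factors of a normal law are normal. Thus $F_0$ is a multiple of some $\varphi_\tau$, and $f_0=\varphi_\tau$. □

The section closes with three applications of Theorem 1.

EXAMPLE 1. Let $f=f_0^{*n}$ be the density of a sum of $n\ge2$ independent errors. By exchangeability, $zf=nf_0^{*(n-1)}*(zf_0)$. So (3.3) holds with $\Pi=nf_0^{*(n-1)}$. Consequently, if $X+g(X)$ is minimax for one observation, then $\bar X+n^{-1}g(n\bar X)$ is at least as good as the mean $\bar X$ of $n$ observations.

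EXAMPLE 2. Let $Q=I$ and $\rho(d)=L(|d|^2)$, where $L\ge0$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$. Then $(f,\rho)$ inherits if and only if (3.3) holds, for some finite $\Pi$, with $f(z)$ replaced by $f(z)L'(|z|^2)$.

Sufficiency follows by bounding $L$ by its tangent, as in Brandwein and Strawderman (1980). For necessity, the terms of first order in $a$ in (3.1) give the equation. Small vectors $a$ orthogonal to $z$ then give the inequality. So for this purpose the tangent bound loses nothing.

EXAMPLE 3. Let $Q=I$ and $f=f_0=\varphi_1$, so that only the loss is changed. Suppose inheritance holds, and put $m=\Pi*\varphi_1$. The first order terms in (3.1) give $\varphi_1\nabla\rho=-2\nabla m$ a.e. By (2.1), $|\nabla m|\le C(1+|z|)\varphi_1$, and integration along rays from infinity gives $m\le C\varphi_1$. But
$$m(z)/\varphi_1(z)=\int\exp(z^Ty-|y|^2/2)\,\Pi(dy)$$
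is bounded only if $\Pi$ is concentrated at $0$. Hence $\rho(d)=\rho(0)+\lambda|d|^2$. For every other loss satisfying (2.1), some estimator which is minimax under squared error is worse than $X$ at some $\theta$.

**4. Densities which keep the normal theory.** From now on both problems have the same quadratic loss, and $f$ has mean zero. The estimators built in Lemma 2 are highly discontinuous, and one might expect a weaker condition to suffice for reasonable estimators. For the normal reference problem it does not.

THEOREM 2. *For $c>0$, the following are equivalent.*

(i) *$f$ inherits from $\varphi_c$ (for one $Q$, or equivalently for all).*

(ii) *For every $Q$, each admissible generalized Bayes estimator of the normal problem which is minimax under $\varphi_c$ is minimax under $f$.*

(iii) *$f$ is spherically symmetric, and $F=\Pi*\varphi_c$ for some finite measure $\Pi$.*

*If $p\ge5$, "admissible generalized Bayes" in (ii) may be replaced by "proper Bayes." If $f$ is assumed spherically symmetric, a single $Q$ suffices in (ii).*

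By scaling, take $c=1$, and write $\varphi=\varphi_1$. Let $\Delta_Q=\sum Q_{ij}\partial_i\partial_j$ and $\sigma^2=E|Z|^2/p$.

LEMMA 3. *Suppose the property in (ii), or its proper Bayes version when $p\ge5$, holds for a given $Q$. Let $u$ be smooth with compact support, and let $\omega=u*\varphi$. Then*
$$E[Z^TQ\nabla\omega(Z)]\le\sigma^2\sup_\theta\,(\Delta_Q\omega*\varphi)(\theta).\tag{4.1}$$

PROOF. The idea is to perturb a very diffuse prior of the type used by Strawderman (1971) and Berger (1976). Fix $\kappa$ with $(p-2)/2\le\kappa<p-2$, and take $\kappa>p/2$ if $p\ge5$. Put
$$M(t)=\int_0^1\lambda^{\kappa-1}e^{-\lambda t}\,d\lambda,\qquad \mu(t)=-M'(t)/M(t),\qquad \mu_0=\mu(0).$$
Then $M(0)=1/\kappa$, $0<\mu\le1$, and $M(t)$ is of exact order $(1+t)^{-\kappa}$. Integration by parts gives
$$r(t):=t\mu(t)=\kappa-[e^tM(t)]^{-1}.$$
So $r$ increases to $\kappa$, and $\mu(t)\ge C^{-1}(1+t)^{-1}$.

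For $b$ larger than the eigenvalues of $Q^{-1}$, define
$$\pi_b(\theta)=\int_0^1\lambda^{\kappa-1}\det(I-\lambda Q^{-1}/b)^{-1/2}\exp\{-\tfrac12\theta^T(bQ/\lambda-I)^{-1}\theta\}\,d\lambda .$$
Its marginal is $m_b(x)=(\pi_b*\varphi)(x)=M(t)$, where $t=x^TQ^{-1}x/(2b)$. The function $\pi_b$ is integrable if $\kappa>p/2$. It tends to $1/\kappa$ locally uniformly as $b\to\infty$.

Hence $\pi_b+u/b$ is nonnegative for large $b$. It is a prior with marginal $m=m_b+\omega/b$, and its Bayes estimator is $X+g(X)$ with $g=\nabla\log m$. Write
$$\log m=\log m_b+v_b/b,\qquad v_b=b\log(1+\omega/(bm_b)).$$
The function $1/m_b$ and its first two derivatives are bounded by a polynomial which does not depend on $b$. They converge locally uniformly to $\kappa$ and $0$, respectively. Since $\omega$ and its derivatives decrease rapidly,
$$\sup_x\,(1+|x|)^4\,|\partial^\alpha(v_b-\kappa\omega)(x)|\to0\qquad(|\alpha|\le2).\tag{4.2}$$
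Note also that $\nabla\log m_b=-\mu(t)Q^{-1}x/b$.

*Admissibility.* If $p\ge5$, the estimator is the unique Bayes rule of a proper prior and has bounded risk, so it is admissible. For all $p\ge3$, $g$ is bounded and $m(x)=O(|x|^{2-p})$. Brown (1971) proved that these two properties make a generalized Bayes estimator admissible under squared error. Admissibility under $Q$ follows. Indeed, if $\delta+h$ were better than $\delta$ under $Q$, then $\delta+\eta Qh$ would be better under squared error for small $\eta>0$.

*Minimaxity under $\varphi$.* By Stein's identity, $D_0(\cdot\,;g)=S*\varphi$, where
$$S=2\Delta_Q\log m+|\nabla\log m|_Q^2 .$$
Let $S_b$ be the same expression for $m_b$. Differentiation gives
$$bS_b=-2p\mu-4t\mu'+2t\mu^2=-2\mu\,(p-2-r)-4r'.$$
Thus $bS_b\le-C^{-1}w$ for all large $b$, and $bS_b\to-2p\mu_0$ locally uniformly. By (4.2),
$$bS=bS_b+2\kappa\Delta_Q\omega+o(1)(1+|x|)^{-3}$$
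uniformly in $x$. Therefore
$$bD_0(\theta;g)=(bS_b*\varphi)(\theta)+2\kappa(\Delta_Q\omega*\varphi)(\theta)+o(1)(1+|\theta|)^{-3}.$$
The first term is at most $-C^{-1}w(\theta)$, and the second decreases rapidly. So the sum is negative outside a ball which does not depend on $b$. Suppose that
$$\kappa\sup(\Delta_Q\omega*\varphi)<p\mu_0.\tag{4.3}$$
The first term has upper limit at most $-2p\mu_0$, uniformly on the ball. The sum is then negative there also for large $b$, and the estimator is minimax under $\varphi$.

*The risk under $f$.* Given (4.3), the hypothesis now yields $D(0;g)\le0$ for large $b$. In particular $E[Z^TQ\,bg(Z)]\le0$. We have $|bg(x)|\le C(1+|x|)$ and $bg(x)\to-\mu_0Q^{-1}x+\kappa\nabla\omega(x)$. Dominated convergence gives
$$\kappa E[Z^TQ\nabla\omega(Z)]\le p\mu_0\sigma^2.\tag{4.4}$$
So (4.3) implies (4.4). The supremum in (4.3) is nonnegative, and applying this implication to all positive multiples of $u$ proves (4.1). □

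PROOF OF THEOREM 2. For $f_0=\varphi$, condition (3.3) is
$$zf=-\nabla(\Pi*\varphi),\qquad f\le\Pi*\varphi .$$
The equation forces the gradient of $\Pi*\varphi$ to be radial. Hence $\Pi*\varphi$ and $f$ are spherically symmetric, and $F=\Pi*\varphi$. Thus (i) implies (iii).

If (iii) holds, the equation is satisfied. Moreover $F(z)e^{|z|^2/2}$ is a mixture of exponentials of linear functions, so it is convex. Being spherically symmetric, it is nondecreasing in $|z|$. Differentiation gives $f\le F$. So (iii) implies (i), and (i) plainly implies both versions of (ii).

Assume now the property in (ii) for a given $Q$. By (4.1), the map $\Delta_Q\omega*\varphi\mapsto E[Z^TQ\nabla\omega(Z)]$ is a well-defined linear functional on a subspace of $C_0(R^p)$, and is dominated by $\sigma^2\sup(\cdot)$. Extend it to $C_0(R^p)$ with the same bound. The extension is positive, so it is given by a measure $\Pi_Q$ of mass at most $\sigma^2$. Thus
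$$E[Z^TQ\nabla(u*\varphi)(Z)]=\int\Delta_Q(u*\varphi*\varphi)\,d\Pi_Q .$$
By truncation and dominated convergence this extends to $u(x)=e^{i\xi^Tx}$, giving
$$\xi^TQ\nabla\hat f(\xi)=-\xi^TQ\xi\;\hat\varphi(\xi)\,\hat\Pi_Q(\xi).\tag{4.5}$$
If $f$ is spherically symmetric, then $\nabla\hat f=-\xi\hat F$. Equation (4.5) then says that $F=\Pi_Q*\varphi$, which is (iii).

It remains to deduce spherical symmetry when the property holds for all $Q$. By (4.5), $|\xi^TQ\nabla\hat f(\xi)|\le\sigma^2\xi^TQ\xi$. Letting $Q\to ee^T$ gives
$$|e^T\nabla\hat f(\xi)|\le\sigma^2|e^T\xi|$$
whenever $e^T\xi\ne0$. By continuity this holds for every $e$ when $\xi\ne0$. The gradient of $\hat f$ is therefore radial, and $f$ is spherically symmetric. □

EXAMPLE 4. Let $f=\int\varphi_v\,G(dv)$ be a scale mixture of normals, where $G$ is a distribution on $(0,\infty)$ with finite mean. Then $F=\int v\varphi_v\,G(dv)$, and
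$$\hat F(\xi)/\hat\varphi_c(\xi)=\int v\,e^{(c-v)|\xi|^2/2}\,G(dv).$$
This is unbounded if $G$ puts mass on $(0,c)$. Otherwise it is the transform of a finite measure. So $f$ inherits from $\varphi_c$ if and only if $G$ is concentrated on $[c,\infty)$.

For the multivariate $t$ densities with finite variance, and for the density proportional to $e^{-|z|}$, the support of $G$ reaches $0$. These are Examples 3 and 2 in Section 3 of Berger (1975). For each of them, each $c>0$ and each $Q$, there is an admissible minimax estimator of the $N(\theta,cI)$ mean which is not minimax under $f$. It can be taken proper Bayes if $p\ge5$.

EXAMPLE 5. Let $Z$ be the sum of an $N(0,cI)$ vector and an independent spherically symmetric vector $W$ with finite second moments. Let $\phi_W$ be the characteristic function of $W$. Then $\nabla\phi_W=-\xi\hat F_W$ for an integrable $F_W\ge0$. (If $W$ is uniform on a sphere, $F_W$ is a multiple of the indicator of the ball. The general case follows by mixing.) Hence $\hat F=\hat\varphi_c\,(c\phi_W+\hat F_W)$, and $f$ inherits from $\varphi_c$.

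EXAMPLE 6. Let $f=|z|^2\varphi_1/p$, a case of Example 1 in Section 4 of Berger (1975). Here $F=(|z|^2+2)\varphi_1/p$. The ratio $\hat F/\hat\varphi_c$ is unbounded for $c\ge1$. For $\tau=1-c>0$ it is the transform of
$$p^{-1}\big(p+2-p/\tau+|z|^2/\tau^2\big)\varphi_\tau(z).$$
Thus $f$ inherits from $\varphi_c$ if and only if $c\le2/(p+2)$.

Blackwell's comparison of location experiments is governed by the relation $f=\Pi*f_0$ with $\Pi$ a probability measure (Boll's theorem; see Lehmann (1988)). Inheritance is a different order. The density of Example 6 vanishes at the origin, so it has no normal convolution factor, and yet it inherits. On the other hand, the convolution of $\varphi_c$ with a nonspherical law never inherits from $\varphi_c$.

**5. Necessity of Berger's condition.** Minimaxity under $\varphi_c$ is usually proved by checking the inequality of Stein (1981),
$$2c\operatorname{div}(Qg)+|g|_Q^2\le0\qquad\text{on }R^p.\tag{5.1}$$
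Its solutions form a smaller class than the one in Section 4. The densities which keep this class turn out to be exactly Berger's.

THEOREM 3. *Fix $Q$ and $c>0$. The estimator $X+g(X)$ is minimax under $f$ for every bounded smooth solution $g$ of (5.1) if and only if $f$ is spherically symmetric and $F\ge cf$ almost everywhere.*

PROOF. Sufficiency is Berger's argument. Integrate by parts, using a cutoff and the fact that $\operatorname{div}(Qg)$ has one sign. This gives
$$D(\theta;g)=\int\big[2F(z)\operatorname{div}(Qg)(\theta+z)+f(z)|g(\theta+z)|_Q^2\big]dz\le\int\Big(f(z)-\frac{F(z)}c\Big)|g(\theta+z)|_Q^2\,dz\le0 .$$

For necessity, put $h_1(x)=-Q^{-1}x/(1+|x|^2)$. Then $\operatorname{div}(Qh_1)\le-w$ and $|h_1|^2\le Cw$. Call a vector field $u$ *solenoidal* if it is smooth, has compact support, and satisfies $\operatorname{div}(Qu)=0$.

For solenoidal $u$, the function $g=\eta u+\eta^{3/2}h_1$ solves (5.1) when $\eta>0$ is small. Divide $D(0;g)\le0$ by $\eta$ and let $\eta\to0$. Doing the same for $-u$ gives
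$$E[Z^TQu(Z)]=0.\tag{5.2}$$
Take $Qu=(e_i\partial_j-e_j\partial_i)\chi$, where the $e_i$ are the coordinate vectors and $\chi$ is any test function. Then (5.2) says that $(z_i\partial_j-z_j\partial_i)f=0$ in the sense of distributions. So $f$ is spherically symmetric.

Now let $\psi$ be smooth with compact support. Let $Qh$ be the gradient of the Newtonian potential of $\psi^2/(2c)$. Then $h$ is smooth, $|h|^2\le Cw$, and $\operatorname{div}(Qh)=-\psi^2/(2c)$.

We next construct solenoidal fields of squared length nearly $\psi^2$. Choose $a_1,a_2$ with $a_i^TQ^{-1}a_j=\delta_{ij}$. Since $p\ge3$, there is a unit vector $\xi$ with $\xi^Ta_1=\xi^Ta_2=0$. Writing $\partial_a$ for the derivative along $a$, define $u_N$ by
$$Qu_N=(a_1\partial_\xi-\xi\,\partial_{a_1})\frac{\psi\sin(N\xi^Tx)}N-(a_2\partial_\xi-\xi\,\partial_{a_2})\frac{\psi\cos(N\xi^Tx)}N .$$
This field is solenoidal and is supported in the support of $\psi$. It is a localized circularly polarized wave:
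$$Qu_N=\psi\,[a_1\cos(N\xi^Tx)+a_2\sin(N\xi^Tx)]+O(1/N).$$
Hence $|u_N|_Q^2\to\psi^2$ uniformly.

Given $\beta>0$, fix $N$ so that $\big||u_N|_Q^2-\psi^2\big|\le c\beta w$, and put
$$g=\eta(h+\beta h_1)+\eta^{1/2}u_N .$$
The left side of (5.1) is at most
$$-\eta\psi^2-2c\eta\beta w+\eta(\psi^2+c\beta w)+C\eta^{3/2}w,$$
which is negative for small $\eta$. So $D(0;g)\le0$. Use (5.2), divide by $\eta$, and let first $\eta$ and then $\beta$ tend to $0$. The result is
$$2E[Z^TQh(Z)]+E\psi^2(Z)\le0 .$$
The first term equals $2\int F\operatorname{div}(Qh)=-c^{-1}\int F\psi^2$. Thus $\int(cf-F)\psi^2\le0$ for every $\psi$, and $F\ge cf$ a.e. □

The condition of Theorem 2 implies that of Theorem 3, and the gap between them can be wide. In Example 6 the largest permissible values of $c$ are $2/(p+2)$ and $1$. For the standard $t$ density with $\nu>2$ degrees of freedom, $F/f=(\nu+|z|^2)/(\nu+p-2)$. Theorem 3 then allows $c\le\nu/(\nu+p-2)$, while Theorem 2 allows no $c$ at all. What carries a normal-theory estimator over to $t$ errors in Berger's theorem is thus the differential inequality, and minimaxity with admissibility cannot replace it. The theorems do not measure the size of a failure; the estimators constructed in the proofs exceed the minimax risk only slightly.

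Berger (1975) suggested handling several observations by shrinking an invariant estimator, and expected that its density would often satisfy his condition. Here are two cases in which it does so for every sample size.

THEOREM 4. *Let $X_1,\dots,X_n$ be independent with density $f(x-\theta)$, where $f$ is spherically symmetric. Let $\delta_1$ be equivariant under translations and orthogonal maps, with finite second moments. Let $f_1$ be the density of $\delta_1-\theta$, and $F_1$ its tail integral.*

(a) *If $f$ is as in Example 5, then $f_1$ inherits from $\varphi_{c/n}$.*

(b) *If $f$ is positive and twice continuously differentiable, and $\Delta\log f\ge-p/c$, then $F_1\ge(c/n)f_1$.*

PROOF. Equivariance makes the law of $\delta_1-\theta$ spherically symmetric. In case (a), write $X_j=\theta+Y_j+W_j$, where the $Y_j$ are $N(0,cI)$. Then
$$\delta_1-\theta=\bar Y+\delta_1(Y_1-\bar Y+W_1,\dots,Y_n-\bar Y+W_n).$$
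The last term is spherically symmetric and independent of $\bar Y$. Example 5 applies.

In case (b), let $d=(0,d_2,\dots,d_n)$ denote the differences $X_j-X_1$. Then
$$f_1(z)=\int\prod_{j=1}^nf(z-\delta_1(d)+d_j)\;dd_2\cdots dd_n .$$
For each $d$, the integrand multiplied by $e^{n|z|^2/(2c)}$ has a subharmonic logarithm. It is therefore subharmonic, and its means over the spheres $|z|=t$ are nondecreasing in $t$. So a version of $f_1(t)e^{nt^2/(2c)}$ is nondecreasing. As in Lemma 4 of Berger (1975),
$$F_1(z)\ge f_1(z)\int_{|z|}^\infty t\,e^{-n(t^2-|z|^2)/(2c)}\,dt=\frac cn f_1(z).\qquad\square$$

For the standard $t$ density, (b) holds with $c=\nu/(\nu+p)$. If $\delta_1$ is Pitman's estimator, then $\delta_1+g(\delta_1)$ is minimax in the $n$-observation problem in each of the following situations: in case (a), when $g$ is any improvement under $\varphi_{c/n}$; in case (b), when $g$ is any bounded smooth solution of (5.1) with $c/n$ in place of $c$.
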